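# A RESCALING BUNDLE METHOD FOR BOUNDED-TRACE SEMIDEFINITE PROGRAMMING WITH A NEARLY LINEAR NUMBER OF MATRIX-VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a method for semidefinite programs with a bounded trace, $n$ constraints, and matrices of order $m$ and of norm at most one. Its eigenvalue oracle need only be accurate to within a constant factor. The oracle is applied to an adaptively rescaled matrix, so its errors affect the speed but not the final accuracy. After $O((m+n)\log((m+n)/\epsilon))$ oracle calls the method returns an $\epsilon$-feasible and $\epsilon$-optimal primal-dual pair or proves infeasibility. No constraint qualification is needed. A randomized implementation uses $m+n$ matrix-vector products with the data and $(m+n)^3$ further operations of exact real arithmetic, both up to logarithmic factors. Thus programs with $O(m)$ constraints and $O(m^2)$ nonzeros are solved to high accuracy in nearly cubic time, without fast matrix multiplication. For $n\le m^2$ and a small inverse-polynomial $\epsilon$, the number of products is optimal up to logarithmic factors among all randomized algorithms.

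**Key words.** semidefinite programming, eigenvalue optimization, bundle methods, inexact oracles, Lagrangian relaxation, matrix-vector complexity

**AMS subject classifications.** 90C22, 65K05, 90C60

## 1. Introduction

Our subject is the semidefinite program (SDP)

$$\max\ \langle c,z\rangle\quad\text{s.t.}\quad Az\le 0,\quad z\in\Sigma^m:=\{z\in S^m: z\succeq0,\ \operatorname{tr}z=1\},\tag{1.1}$$

where $S^m$ is the space of real symmetric matrices of order $m$, $Az:=(\langle A_i,z\rangle)_{i=1}^n$ with $n\ge1$, and the data $c,A_i\in S^m$ have spectral norms

$$\|c\|\le1,\qquad \|A_i\|\le1,\quad i=1\colon n.\tag{1.2}$$

Any SDP with known bounds on the trace and on the data can be put in this form (see section 4.3). Relaxing the constraints $Az\le0$ gives the *dual function*

$$f(u):=\lambda_{\max}(c-A^*u),\qquad A^*u:=\textstyle\sum_{i}u_iA_i,$$

which bounds the optimal value from above for each $u\ge0$. For $\epsilon\in(0,1]$, an *$\epsilon$-solution* is a pair $(z,u)\in\Sigma^m\times\mathbb R^n_+$ such that

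$$f(u)\le\langle c,z\rangle+\epsilon\quad\text{and}\quad\langle A_i,z\rangle\le\epsilon,\quad i=1\colon n.\tag{1.3}$$

An *infeasibility certificate* is a point $u\ge0$ with $f(u)<-1$. To *solve (1.1) to accuracy $\epsilon$* means to produce one of these two objects. Lagrange multipliers need not exist.

We access the data only through the two operations

$$(u,v)\mapsto(c-A^*u)v\qquad\text{and}\qquad v\mapsto A(vv^T),\qquad u\in\mathbb R^n,\ v\in\mathbb R^m,\tag{1.4}$$

each of which counts as one *product*. The first drives the Lanczos method, and the second turns an approximate eigenvector into a cutting plane. Large-scale solvers are built from these operations because they exploit any structure in the data [HeR00, HeK02, YTFUC21].

Eigenvalue computations are a major expense of such solvers, and it is natural to ask how inexact they may be. The spectral bundle method of [HeK02] accepts rough eigenvectors at null steps. Kiwiel [Kiw06] allowed them at all steps and showed that an oracle with error $\epsilon_f$ yields asymptotically $\epsilon_f$-optimal primal and dual solutions. In that theory an accurate solution still requires accurate eigenvalues at descent steps, and the total work is not estimated. Yet a single highly accurate eigenvalue may already cost $\Omega(m)$ products [BHSW20].

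We show that the whole SDP costs little more than that when $n=O(m)$. Let $d:=m+n+1$ and $L:=\log(d/\epsilon)$. Our method solves (1.1) to accuracy $\epsilon$ with $O(dL)$ calls to an oracle that finds an eigenvalue of largest modulus to within a factor of two (Theorem 3.4). With the power method as the oracle, it succeeds with probability at least $1-\delta$ and uses

$$O\big(dL\log(dL/\delta)\big)\ \text{products}\quad\text{and}\quad O\big(d^3L\log(d/(\epsilon\delta))\big)\ \text{further arithmetic operations}\tag{1.5}$$

(Theorem 4.2). Conversely, for $\epsilon\le1/(400m^7)$ every randomized algorithm needs $\Omega(\min\{m+n,m^2\})$ products (Theorem 5.2). Since $O(m^2)$ products reveal all the data, this determines the number of products needed at such inverse-polynomial accuracies, up to logarithmic factors.

Earlier approaches give the following counts, where $\tilde O$ hides logarithmic factors.

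- Reading the data takes $O(m\min\{m,n\})$ products.
- Cutting-plane methods [Vai96, LSW15] need $\tilde O(n)$ eigenvalue computations, and hence $\tilde O(mn)$ products at high accuracy.
- The randomized first-order methods of [BBN13, CDST19] need $\tilde O(\epsilon^{-5/2})$ products when the multipliers have bounded $\ell_1$-norm. This is preferable at low accuracy but is not polynomial in $\log(1/\epsilon)$.
- The interior-point method of [SYZ23] compresses its Newton system by sketching, but does so anew in each of its $\tilde O(\sqrt m)$ iterations.

We know of no earlier bound that is nearly linear in $m+n$ and polylogarithmic in $1/\epsilon$.

For data with $\mathrm{nnz}$ nonzero entries, (1.5) gives the running time $\tilde O(d^3+d\cdot\mathrm{nnz})$. Let $\omega$ be the exponent of matrix multiplication. The cutting-plane bound of [LSW15] is $\tilde O(n(\mathrm{nnz}+m^\omega+n^2))$, and the interior-point bound of [JKLPS20] is $\tilde O(\sqrt m(nm^2+m^\omega+n^\omega))$. For $n=\Theta(m)$ and $\mathrm{nnz}=O(m^2)$ these are $\tilde O(m^{1+\omega})$ and $\tilde O(m^{3.5})$, whereas ours is $\tilde O(m^3)$ with ordinary linear algebra. We claim no gain in time for general dense data, where interior-point methods remain faster; see [HJSTZ22, SoZ26, Sem26] for their further acceleration. Our method stores a dense matrix of order $d$, its constants are large, and we do not analyze rounding errors.

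The method maintains a primal matrix that satisfies certain linear equations exactly. One part of this matrix is positive definite, changes by rank-one terms, and serves as a preconditioner for the oracle. The other part is a positive combination of rank-one matrices from a bundle, whose weights restore the equations after each change. When the oracle reports a direction in which the preconditioner is wrong, either the bundle can cheaply compensate for a correction in that direction, or adding the direction to the bundle doubles a determinant. One potential function accounts for both cases.

Several ingredients are classical. The moving level comes from the method of centers [Ren88, BoE93], and delayed updating of weights from [Kar84]. Trace and log-determinant potentials have been used for quasi-Newton updates [ByN89], preconditioners have been built by rank-one steps in [DuH07], and our second determinant resembles the volumetric barrier of [Vai96]. Low-rank updating under spectral-norm tolerances appears in [JKLPS20, HJSTZ22]. The new element is the coupling of the preconditioner with the bundle, which removes the need to form the slack matrix, its barrier gradient, or the Newton system of the SDP.

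Section 2 states the method, and section 3 bounds its number of steps. Section 4 deals with the oracle, the arithmetic, and other problem formats. The lower bound is proved in section 5.

We write $|\cdot|$ for the Euclidean norm, $\langle x,y\rangle=\operatorname{tr}xy$ for symmetric matrices, and $e_i$ for coordinate vectors. Logarithms are natural unless a base is shown.

## 2. The rescaling bundle method

Let $R:=3/\epsilon$ and $U:=\{u\in\mathbb R^n_+:\sum_iu_i\le R\}$. For a *level* $\lambda\in\mathbb R$, define the block diagonal *slack matrix* of order $d$

$$S(u,\lambda):=\operatorname{Diag}\Big(\lambda I_m-c+A^*u,\ u_1,\dots,u_n,\ R-\sum_iu_i\Big)=S(0,0)+\lambda T+\sum_iu_iB_i,\tag{2.1}$$

where $T:=\operatorname{Diag}(I_m,0)$ and $B_i:=\operatorname{Diag}(A_i,0)+e_{m+i}e_{m+i}^T-e_de_d^T$. Thus $\|B_i\|\le1$, and $S(u,\lambda)\succeq0$ iff $u\in U$ and $f(u)\le\lambda$. For $Y\in S^d$, let $BY:=(\langle B_i,Y\rangle)_{i=1}^n$, and let $Y_0$ denote the leading $m\times m$ block of $Y$.

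We assume that, for a fixed and known *relative accuracy* $\rho\in(0,1]$, an oracle returns for each $E\in S^d$ a vector $w$ such that

$$|w|=1\quad\text{and}\quad|w^TEw|\ge\rho\|E\|.\tag{2.2}$$

The state of the method consists of the level $\lambda$, a nonsingular *scaling matrix* $G\in\mathbb R^{d\times d}$, a *bundle* of vectors $v_j\in\mathbb R^d$, $j\in J$, and *weight corrections* $r=(r_j)_{j\in J}$. The following quantities always refer to the current state:

$$X:=GG^T,\qquad Y:=X+\sum_{j\in J}(1+r_j)v_jv_j^T,\qquad h:=\langle S(0,\lambda),Y\rangle,\qquad\tau:=\langle T,Y\rangle,\tag{2.3}$$

$$g_j:=B(v_jv_j^T),\qquad H:=\sum_{j\in J}g_jg_j^T,\qquad s_j(\cdot):=v_j^TS(\cdot,\lambda)v_j=s_j(0)+\langle g_j,\cdot\rangle.\tag{2.4}$$

Each inequality $s_j(u)\ge0$ is a cut valid for the level set $\{u\in U:f(u)\le\lambda\}$. The *aggregate matrix* $Y$ will satisfy $BY=0$.

**ALGORITHM 2.1.**

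**Step 0** (initialization). Set $\theta:=\epsilon/(13m)$, $\lambda:=3$, $G:=\sqrt\theta\,I_d$, $J:=\{1\colon n+1\}$, $r:=0$, and

$$v_j:=\sqrt{\theta(m+1-\operatorname{tr}A_j)}\;e_{m+j},\quad j=1\colon n,\qquad v_{n+1}:=\sqrt{\theta(m+1)}\;e_d.$$

**Step 1** (trial point finding). Set

$$u:=\arg\min\sum_{j\in J}\big[s_j(\cdot)+r_j\big]^2=-H^{-1}\sum_{j\in J}\big[s_j(0)+r_j\big]g_j.\tag{2.5}$$

**Step 2** (oracle call). Obtain $w$ satisfying (2.2) for $E:=I_d-G^TS(u,\lambda)G$, and set $\eta:=w^TEw$. If $|\eta|\ge\rho/2$, go to Step 5.

**Step 3** (stopping criterion). If $\lambda<-1$ or $h\le\epsilon\tau$, return $u$ and $z:=Y_0/\tau$, and stop.

**Step 4** (descent step). Set $\lambda:=\lambda-1/(4\tau)$ and go to Step 1.

**Step 5** (null step). Set $v:=Gw$, $g:=B(vv^T)$, and $\sigma:=\langle g,H^{-1}g\rangle^{1/2}$.

- (a) If $\sigma\le100$, set $\alpha:=\rho\operatorname{sign}(\eta)/(4+2\sigma^2)$, $q_j:=\langle g_j,H^{-1}g\rangle$ for $j\in J$, and $r:=r-\alpha q$.
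- (b) If $\sigma>100$, set $\alpha:=-1/\sigma$ and add to $J$ a new index $j$ with $v_j:=v/\sqrt\sigma$ and $r_j:=0$.

In both cases set $G:=G+(\sqrt{1+\alpha}-1)vw^T$.

**Step 6** (weight resetting). For each $j\in J$ with $|r_j|\ge1/4$, perform a *reset*: set $v_j:=\sqrt{1+r_j}\,v_j$ and then $r_j:=0$. Go to Step 1.

The point (2.5) is the multiplier vector of a proximal subproblem in the weights, namely that of minimizing $h+|r|^2/2$ over $r$ subject to $BY=0$. It need not lie in $U$ unless Step 3 is reached. The oracle tests whether $X$ is roughly the inverse of $S(u,\lambda)$. If so, the level can be lowered. If not, Step 5 multiplies $G$ on the right by $(I+\alpha ww^T)^{1/2}$. Marking updated quantities by a plus sign, we then have

$$X^+=X+\alpha vv^T\quad\text{and}\quad\det X^+=(1+\alpha)\det X.\tag{2.6}$$

In case (a), the definition of $H$ and the optimality condition $\sum_j[s_j(u)+r_j]g_j=0$ of (2.5) give

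$$\sum_jq_jg_j=g,\qquad|q|=\sigma,\qquad\sum_jq_j\big[s_j(u)+r_j\big]=0,\tag{2.7}$$

with $r$ taken before its update. Thus $\sigma$ measures how far the weights must move to compensate for the change in $X$.

The first lemma shows that the method is well defined and that its output is correct.

**LEMMA 2.2.** (i) *At Step 1 we have $Y\succeq X\succ0$, $H\succ0$, $BY=0$, and $|r_j|<1/4$ for all $j$. On entering Step 6, $|r_j|\le1/2$ for all $j$.*

(ii) *At Step 1, $\langle S(u',\lambda),Y\rangle=h$ for every $u'\in\mathbb R^n$.*

(iii) *At Step 3, $S(u,\lambda)\succeq S(u,\lambda-1/(4\tau))\succeq X^{-1}/4$.*

(iv) *If the method stops with $\lambda<-1$, then $u$ is an infeasibility certificate. If it stops with $\lambda\ge-1$, then $(z,u)$ is an $\epsilon$-solution.*

*Proof.* (i) At Step 0 we have $m+1-\operatorname{tr}A_j\ge1$ by (1.2) and $g_j=\theta(m+1-\operatorname{tr}A_j)e_j$ for $j\le n$, so $H\succeq\theta^2I$. Also,

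$$\langle B_i,Y\rangle=\theta\operatorname{tr}A_i+\theta(m+1-\operatorname{tr}A_i)-\theta(m+1)=0.$$

Step 4 changes only $\lambda$. At Step 5, $|\alpha|\le1/4$, so $G$ stays nonsingular. In case (a), $BY$ changes by $\alpha g-\alpha\sum_jq_jg_j=0$, $H$ is unchanged, and each $r_j$ changes by at most $|\alpha|\sigma\le\sigma/(4+2\sigma^2)\le1/4$. In case (b), $Y$ is unchanged by (2.6), and $H$ gains a positive semidefinite term. A reset leaves $Y$ unchanged and multiplies $g_j$ by $1+r_j\ge1/2$, so $H$ stays positive definite. After Step 6 all $|r_j|<1/4$, and hence $Y\succeq X$.

(ii) This follows from (2.1) and $BY=0$.

(iii) Here $|\eta|<\rho/2$, so $\|E\|\le1/2$ by (2.2). Hence $G^TS(u,\lambda)G\succeq I/2$, that is, $S(u,\lambda)\succeq X^{-1}/2$. The matrix $G^TTG\succeq0$ has trace $\langle T,X\rangle\le\tau$, so $0\preceq T\preceq\tau X^{-1}$. Now subtract $T/(4\tau)$ from $S(u,\lambda)$.

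(iv) By (iii), $u\in U$ and $f(u)\le\lambda$, which settles the first case. In the second case $h\le\epsilon\tau$, and $z\in\Sigma^m$ by (i). For $u'\in U$, the last $n+1$ diagonal entries of both $S(u',\lambda)$ and $Y$ are nonnegative. Therefore (ii) yields

$$\epsilon\ge h/\tau\ge\lambda-\langle c,z\rangle+\langle u',Az\rangle.$$

Taking $u'=0$ gives $f(u)\le\lambda\le\langle c,z\rangle+\epsilon$. Taking $u'=Re_i$ gives $R\langle A_i,z\rangle\le\epsilon+\langle c,z\rangle-\lambda\le3$, so $\langle A_i,z\rangle\le\epsilon$. □

## 3. Convergence

Our analysis uses the *potential*

$$\Psi:=\log\det X+\tfrac1{32}\log\det H-h-\tfrac12|r|^2.\tag{3.1}$$

We show that every change of the state increases $\Psi$ by a fixed amount, and then that the total increase is $O(dL)$.

**LEMMA 3.1.** *Each execution of Step 4, each execution of Step 5, and each single reset increases $\Psi$ by at least $\gamma:=10^{-5}\rho^2$.*

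*Proof.* Step 4 decreases $h$ by $\langle T,Y\rangle/(4\tau)=1/4$ and leaves the other terms of (3.1) unchanged.

Consider Step 5(a), which doesn't change $H$. Since $BY^+=BY=0$, we may evaluate the change in $h$ at the trial point $u$. Using $v^TS(u,\lambda)v=1-\eta$, we get

$$h^+-h=\langle S(u,\lambda),Y^+-Y\rangle=\alpha(1-\eta)-\alpha\sum_jq_js_j(u).$$

Moreover,

$$\tfrac12|r^+|^2-\tfrac12|r|^2=-\alpha\sum_jq_jr_j+\tfrac12\alpha^2\sigma^2.$$

When these two relations are added, the sums over $j$ cancel by (2.7). Hence, by (2.6) and the inequality $\log(1+\alpha)\ge\alpha-\alpha^2$ for $|\alpha|\le1/2$,

$$\Psi^+-\Psi=\log(1+\alpha)-\alpha(1-\eta)-\tfrac12\alpha^2\sigma^2\ge\alpha\eta-\tfrac12\alpha^2(2+\sigma^2).$$

We have $\alpha\eta\ge|\alpha|\rho/2$ and $|\alpha|(2+\sigma^2)=\rho/2$. So the right side is at least $|\alpha|\rho/4=\rho^2/(16+8\sigma^2)$, which exceeds $\gamma$ because $\sigma\le100$.

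Step 5(b) leaves $Y$, $h$, and $|r|$ unchanged. It adds $gg^T/\sigma^2$ to $H$, which doubles $\det H$. Thus

$$\Psi^+-\Psi=\log(1-1/\sigma)+\tfrac1{32}\log2\ge\log0.99+\tfrac1{32}\log2>0.01.$$

Finally, a reset of index $j$ leaves $X$, $Y$, and $h$ unchanged, and decreases $|r|^2/2$ by $r_j^2/2$, where $1/4\le|r_j|\le1/2$. Since $H\succeq g_jg_j^T$, we have $\langle g_j,H^{-1}g_j\rangle\in[0,1]$. Therefore

$$\frac{\det H^+}{\det H}=1+\big[(1+r_j)^2-1\big]\langle g_j,H^{-1}g_j\rangle\ge(1-|r_j|)^2\ge\exp(-3|r_j|),$$

and $\Psi^+-\Psi\ge|r_j|\,(|r_j|/2-3/32)\ge1/128$. □

For the upper bound, let

$$K:=d/\epsilon\ge3\quad\text{and}\quad D:=d+n/16,\qquad\text{so that}\quad L=\log K\quad\text{and}\quad 3\le D\le\tfrac{17}{16}d\le2K.$$

We shall twice use the inequality

$$D\log(\beta t)-t\le D\log(\beta D)-D\qquad\text{for all }\beta,t>0,\tag{3.2}$$

which holds because its left side is maximized at $t=D$.

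**LEMMA 3.2.** *The initial potential $\Psi_0$ and the potential $\Psi$ at any visit to Step 1 satisfy*

$$-D\log(13K)-1\le\Psi_0\le\Psi\le D\log(2\operatorname{tr}Y)-h.\tag{3.3}$$

*Proof.* At Step 0 we have $X=\theta I$, $H\succeq\theta^2I$, $r=0$, and

$$h=\theta(3m-\operatorname{tr}c)+R\theta(m+2)\le13m\theta/\epsilon=1.$$

Hence $\Psi_0\ge D\log\theta-1$, where $\theta\ge1/(13K)$. The middle inequality comes from Lemma 3.1.

For the last one, $X\preceq Y$ gives $\log\det X\le d\log(2\operatorname{tr}Y)$. Since $\|B_i\|\le1$, the entries of $g_j$ have modulus at most $|v_j|^2$. Since $1+r_j\ge1/2$, we have $\sum_j|v_j|^2\le2\operatorname{tr}Y$. So each diagonal entry of $H$ is at most $\sum_j|v_j|^4\le(2\operatorname{tr}Y)^2$, and Hadamard's inequality gives $\log\det H\le2n\log(2\operatorname{tr}Y)$. Substitute both bounds in (3.1). □

It remains to control $\operatorname{tr}Y$. At descent steps this is done by the failure of the stopping criterion.

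**LEMMA 3.3.** *Whenever Step 4 is entered, $\operatorname{tr}Y\le64K^3$.*

*Proof.* At this point $\lambda\ge-1$ and $h>\epsilon\tau>0$. Let $y:=Y_{dd}$. From $h=\lambda\tau-\langle c,Y_0\rangle+Ry$ and (1.2) we get $Ry\le h+2\tau\le3h/\epsilon$, so $y\le h$. The equations $BY=0$ give $Y_{m+i,m+i}=y-\langle A_i,Y_0\rangle\le y+\tau$ for $i=1\colon n$. Consequently,

$$\operatorname{tr}Y\le(n+1)(y+\tau)\le2Kh.\tag{3.4}$$

Insert (3.4) in (3.3) and apply (3.2) with $t=h/2$ and $\beta=8K$:

$$\frac h2\le\Big[D\log(4Kh)-\frac h2\Big]+D\log(13K)+1\le D\log(104K^2D)\le D\log(208K^3)\le8D\log K.$$

Thus $h\le16D\log K\le32K^2$, and (3.4) yields the assertion. □

We can now prove the main convergence result.

**THEOREM 3.4.** *Suppose that (1.2) holds, $\epsilon\in(0,1]$, and the oracle satisfies (2.2). Then Algorithm 2.1 stops and solves (1.1) to accuracy $\epsilon$. The total number of its descent steps, null steps, and resets is at most*

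$$N:=\big\lfloor1.5\cdot10^6\,\rho^{-2}\,d\log(d/\epsilon)\big\rfloor.\tag{3.5}$$

*In particular, it calls the oracle at most $N+1$ times.*

*Proof.* We claim that at each visit to Step 1 there is a point $\bar u$ with

$$S(\bar u,\lambda)\succeq\mu I,\qquad\mu:=1/(256K^3).$$

Before the first descent step we have $\lambda=3$, and $\bar u:=(1/n,\dots,1/n)$ gives $S(\bar u,3)\succeq I/n$ by (1.2). Later, let $\bar u$ be the trial point of the latest descent step, and let $\bar X,\bar Y$ be the values of $X,Y$ at that step. The level hasn't changed since then. So Lemmas 2.2(iii) and 3.3 give

$$S(\bar u,\lambda)\succeq\bar X^{-1}/4\succeq I/(4\operatorname{tr}\bar Y)\succeq\mu I,$$

which proves the claim.

By Lemma 2.2(ii), $h=\langle S(\bar u,\lambda),Y\rangle\ge\mu\operatorname{tr}Y$. Hence (3.3) and (3.2) yield

$$\Psi\le D\log(2h/\mu)-h\le D\log(2D/\mu)-D\le D\log(1024K^4)-D.$$

Together with the lower bound on $\Psi_0$ and the inequality $13312\le K^9$, this gives

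$$\Psi-\Psi_0\le D\log(13312K^5)\le14DL\le15dL$$

at every visit to Step 1. By Lemma 3.1, at most $15dL/\gamma$ descent steps, null steps, and resets can precede any such visit. Each oracle call is followed by termination, a descent step, or a null step. So the method stops within $N+1$ calls, and Lemma 2.2(iv) applies. □

*Remark* 3.5. In [Kiw06] the oracle sees the matrix $c-A^*u$, and its error limits the attainable accuracy. Here it sees $E$, and the level is lowered only when $\|E\|\le1/2$. A crude bound of this kind certifies $S(u,\lambda)\succ0$ however ill-conditioned $S(u,\lambda)$ may be. This is why $\rho$ enters (3.5) but not (1.3).

## 4. Implementation

### 4.1. The oracle

Condition (2.2) with $\rho=1/2$ is met by a few steps of the power method from a random start. Such estimates are well known [KuW92]; we include a short proof that covers indefinite matrices. If $\xi$ is uniform on the unit sphere of $\mathbb R^k$, $k\ge3$, then the density of its first coordinate is at most $\sqrt{k/(2\pi)}$, so

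$$\Pr(|\xi_1|\le t)\le t\sqrt k.\tag{4.1}$$

**LEMMA 4.1.** *For each $E\in S^d$ and each integer $p\ge1$, one can compute a unit vector $w$ and the number $w^TEw$ with at most $p+1$ multiplications by $E$, so that $|w^TEw|\ge\|E\|/2$ with probability at least $1-2^{-p}\sqrt d$.*

*Proof.* Draw $\xi$ uniformly from the unit sphere. If $E\xi=0$, return $w:=\xi$; this has probability zero unless $E=0$. Otherwise let $y:=E^{p-1}\xi$, and let $\hat E$ be the orthogonal compression of $E$ to $\operatorname{span}\{y,Ey\}$. Return a unit eigenvector $w$ of $\hat E$ for an eigenvalue of largest modulus. Since $\hat Ey=Ey$, we have $|w^TEw|=\|\hat E\|\ge|Ey|/|y|$.

The ratios $|E^{i+1}\xi|/|E^i\xi|$ are nondecreasing in $i$ by the Cauchy–Schwarz inequality. So if $x$ is a unit eigenvector of $E$ for an eigenvalue of modulus $\|E\|$, then

$$|Ey|/|y|\ge|E^p\xi|^{1/p}\ge\|E\|\,|\langle x,\xi\rangle|^{1/p}.$$

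Now apply (4.1) with $t=2^{-p}$. □

### 4.2. Products and arithmetic

We count operations in exact real arithmetic, including comparisons, square roots, and draws of standard normal variables.

**THEOREM 4.2.** *Suppose that (1.2) holds, $\epsilon\in(0,1]$, and $\delta\in(0,1/2]$. Let $d:=m+n+1$ and $L:=\log(d/\epsilon)$. There is a randomized algorithm that solves (1.1) to accuracy $\epsilon$ with probability at least $1-\delta$, accesses the data only through $O(dL\log(dL/\delta))$ products (1.4), and performs $O(d^3L\log(d/(\epsilon\delta)))$ further operations.*

*Proof.* Run Algorithm 2.1 with $\rho=1/2$ and the oracle of Lemma 4.1, using $p:=\lceil\log_2((N+1)\sqrt d/\delta)\rceil$ and a fresh random vector at each call. Abort if the total number of descent steps, null steps, and resets exceeds $N$. The proof of Lemma 2.2(i) uses only $|w|=1$, so all steps are well defined even after a failure of the oracle. Conditionally on the past, each call violates (2.2) with probability at most $\delta/(N+1)$. Hence with probability at least $1-\delta$ no call fails, and Theorem 3.4 applies.

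The traces of $c$ and of all the $A_i$ are found from the $2m$ products $ce_i$ and $A(e_ie_i^T)$. A multiplication by $E$ takes one product and $O(d^2)$ operations. At a null step, two more products with the leading $m$ entries of $v$ give $g$ and $v^TS(0,0)v$. The total is $O(m+Np)$ products, as claimed.

We store $G$, $H^{-1}$, $\langle S(0,0),X\rangle$, and $\langle T,X\rangle$. For each $j\in J$ we store $v_j$, $g_j$, $r_j$, $v_j^TS(0,0)v_j$, and $v_j^TTv_j$. Note that $|J|\le n+2+N=O(dL)$. From these data, $u$, $h$, $\tau$, $\sigma$, and $q$ are computed in $O(n^2+n|J|)=O(d^2L)$ operations. Each update of $G$ takes $O(d^2)$ operations. So does each rank-one update of $H^{-1}$ at Step 5(b) or at a reset, by the Sherman–Morrison formula. The initial inversion of $H$ and the final assembly of $z$ take $O(d^3L)$ operations. Altogether we need $O(Nd^2(L+p))$ operations, and $L+p=O(\log(d/(\epsilon\delta)))$. □

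**COROLLARY 4.3.** *In the setting of Theorem 4.2, suppose that $c,A_1,\dots,A_n$ are given explicitly and have $\mathrm{nnz}$ nonzero entries in all. Then the total number of operations is $O\big((d^3+d\cdot\mathrm{nnz})\,L\log(d/(\epsilon\delta))\big)$.*

*Proof.* Each product (1.4) takes $O(\mathrm{nnz}+d)$ operations. □

*Remark* 4.4. (i) The total is $\tilde O(d^3)$ whenever a product costs $\tilde O(d^2)$ operations. This includes a dense $c$ together with dense matrices $A_i$ of bounded rank given in factored form.

(ii) The output can be verified with $O(m)$ products and $O(d^3)$ operations. Form $c$ and $c-A^*u$ column by column, compute $Az$ from a factorization of $z$, and test the required bound on $f(u)$ by a Cholesky factorization. Restarting after a failed test gives an algorithm that is always correct and has the bounds of Theorem 4.2, with $\delta=1/2$, in expectation.

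### 4.3. Other problem formats

Consider constraints $Ax\le b$, $x\succeq0$, and $\operatorname{tr}x=a>0$, as in [Kiw06, sect. 5.6]. Substituting $x=az$ and replacing $A_i$ by $aA_i-b_iI$ and $c$ by $ac$ gives the form (1.1). The constraint $\operatorname{tr}x\le a$ needs one extra row and column, and an equation is written as two inequalities. If $M\ge1$ is a known bound on the norms of the resulting matrices, dividing them by $M$ yields (1.2) and replaces $\epsilon$ by $\epsilon/M$. Thus the trace bound and the size of the data enter our estimates only through logarithms.

*Example* 4.5. The max-cut relaxation maximizes $\langle C,x\rangle$ over $x\succeq0$ with unit diagonal, where $C\succeq0$, $C\ne0$, is a graph Laplacian. Take $c:=C/\operatorname{tr}C$ and $A_i:=e_ie_i^T-I/m$ for $i=1\colon m$. Then (1.1) has optimal value at least $1/m$, since $I/m$ is feasible. Given an $\epsilon$-solution, raise the diagonal entries of $mz/(1+m\epsilon)$ to one. The result is exactly feasible and has relative error at most $2m\epsilon$. So relative accuracy $\epsilon'\in(0,1]$ costs $O(m^3\log^2(m/\epsilon'))$ operations in expectation on any graph. For this particular problem, interior-point methods with the Newton system of [HRVW96] take $\tilde O(m^{\omega+1/2})$ operations. That is $\tilde O(m^{3.5})$ with ordinary matrix multiplication, although it is below $m^3$ with the fastest known schemes.

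## 5. A lower bound

We now allow arbitrary randomized algorithms, with unlimited computation between the products (1.4). The term $\Omega(m)$ below is essentially known [BHSW20], and the term $\Omega(n)$ comes from embedding a linear system (cf. [DEM26]). We derive both from one lemma, using the Gaussian conditioning technique of [SAR18, BHSW20]. Here $P_{\mathcal V}$ denotes the orthogonal projector onto a subspace $\mathcal V$.

**LEMMA 5.1.** *Let $W\in\mathbb R^{(k-1)\times k}$ have independent standard normal entries, and let $\xi$ be a unit vector spanning its kernel. Suppose that an algorithm makes at most $q<k/2$ adaptive multiplications of vectors by $W$ or $W^T$ and returns a unit vector $y$. Then*

$$\mathbb E\langle y,\xi\rangle^2\le\frac{q+1}{k-2q}.$$

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Treat $y$ as a last vector to be multiplied by $W$. After each multiplication $Wx$, reveal $W^T(Wx)$ as well, free of charge.

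Consider the history just before a multiplication by $W$. Let $\mathcal V$ be the span of the vectors already multiplied by $W$, and let $\mathcal U$ be the span of those multiplied by $W^T$, including the free ones. Both have dimension at most $q$, and $W\mathcal V\subset\mathcal U$. The history determines $WP_{\mathcal V}$ and $P_{\mathcal U}W$. Conditionally on it, $W':=P_{\mathcal U^\perp}WP_{\mathcal V^\perp}$ is a standard Gaussian map from $\mathcal V^\perp$ to $\mathcal U^\perp$. This follows by induction: in suitable orthonormal bases, each multiplication reveals at most one column or row of $W'$, and the remaining entries are independent of it.

The subspace

$$\mathcal F:=\{x\in\mathcal V^\perp:P_{\mathcal U}Wx\in W\mathcal V\}$$

is determined by the history and has dimension at least $k-2q$. Let $\xi':=P_{\mathcal V^\perp}\xi$. For $x\in\mathcal V^\perp$,

$$x\in\mathcal F\cap\ker W'\iff Wx\in W\mathcal V\iff x\in\mathcal V+\mathbb R\xi\iff x\in\mathbb R\xi'.$$

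Thus $\mathcal F\cap\ker W'=\mathbb R\xi'$. This subspace has dimension at most one, and its conditional law is invariant under orthogonal transformations of $\mathcal F$. So the conditional mean of its projector is a multiple of $P_{\mathcal F}$ with trace at most one. Since $|\xi'|\le1$, that projector majorizes $\xi'\xi'^T$, and hence

$$\mathbb E\big[\xi'\xi'^T\mid\text{history}\big]\preceq I/(k-2q).$$

If the next multiplication enlarges $\mathcal V$ by a unit vector $x\perp\mathcal V$, then $|P_{\mathcal V}\xi|^2$ grows by $\langle x,\xi'\rangle^2$. This increment has conditional mean at most $1/(k-2q)$. There are at most $q+1$ increments, and $y$ belongs to the final $\mathcal V$. □

**THEOREM 5.2.** *Let $0<\epsilon\le1/(400m^7)$. Suppose that a randomized algorithm accesses the data only through at most $Q$ products (1.4), and that it solves each feasible problem (1.1) satisfying (1.2) to accuracy $\epsilon$ with probability at least $2/3$. Then*

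$$Q\ge\tfrac1{12}\big(\max\{m,\min\{n,m^2-m\}\}-8\big).$$

*Proof.* Let $k\ge5$, and let $W$ and $\xi$ be as in Lemma 5.1. Consider the event

$$\|W\|_F\le5k,\qquad W^TW\succeq\frac{I-\xi\xi^T}{16k^2},\qquad|\xi_1|\ge\frac1{20\sqrt k}.\tag{5.1}$$

The first condition fails with probability at most $1/25$ by Markov's inequality, and the third with probability at most $1/20$ by (4.1). For the second, $\operatorname{tr}(WW^T)^{-1}=\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance from row $i$ of $W$ to the span of the other rows. Each $\Delta_i^2$ is chi-square with two degrees of freedom, so $\Pr(\Delta_i^2<1/(16k))\le1/(32k)$. Hence $\operatorname{tr}(WW^T)^{-1}\le16k^2$, which implies the second condition, except with probability at most $1/32$. Altogether, (5.1) has probability greater than $3/4$.

We construct from $W$ two feasible problems that satisfy (1.2) on the event (5.1). For each of them, with probability at least $1/2$, the event (5.1) holds and the algorithm returns an $\epsilon$-solution. By weak duality, $\langle c,z\rangle$ is then at least the optimal value minus $\epsilon$. From $z$ we shall obtain a unit vector $y$, chosen arbitrarily when the construction is undefined, such that $\mathbb E\langle y,\xi\rangle^2\ge1/4$. Lemma 5.1 then shows that the number $q$ of multiplications by $W$ and $W^T$ satisfies

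$$q\ge(k-4)/6.\tag{5.2}$$

For $k\le4$ this inequality is trivial.

*First problem.* Take $k:=m$, $c:=-W^TW/(25k^2)$, and $A:=0$. The optimal value is zero, so on success $\langle W^TW,z\rangle\le25k^2\epsilon$. By (5.1),

$$1-\xi^Tz\xi\le400k^4\epsilon\le1/2.$$

Draw $y$ from an orthonormal eigenbasis of $z$, with the eigenvalues as probabilities. Given $W$ and $z$, the mean of $\langle y,\xi\rangle^2$ is $\xi^Tz\xi\ge1/2$, as required. Each product (1.4) can be simulated by two multiplications, so (5.2) gives $Q\ge(m-4)/12$.

*Second problem.* Take $k:=\min\{\lfloor n/2\rfloor+1,\ m(m-1)/2\}$, and let $x(z)\in\mathbb R^k$ list $k$ fixed entries of $z$ above the diagonal. Maximize $x_1(z)$ subject to the $2(k-1)\le n$ constraints $\pm Wx(z)/(5k)\le0$, with the remaining $A_i$ equal to zero. On the event (5.1), all data matrices have Frobenius norm at most one.

The symmetric matrix with diagonal entries $1/m$, with $x(z)=\pm\xi/(2m)$, and with zeros elsewhere is feasible, because its off-diagonal part has Frobenius norm less than $1/m$. So on the event (5.1) the optimal value is at least $1/(40m\sqrt k)$. On success, the vector $x:=x(z)$ therefore satisfies

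$$|x|\ge\frac1{40m\sqrt k}-\epsilon\ge\frac1{80m\sqrt k}\qquad\text{and}\qquad|Wx|\le5k^{3/2}\epsilon.$$

Let $y:=x/|x|$. By (5.1) and $k\le m^2/2$,

$$\sqrt{1-\langle y,\xi\rangle^2}\le4k|Wy|\le1600mk^3\epsilon\le200m^7\epsilon\le1/2,$$

so $\langle y,\xi\rangle^2\ge1/2$. Each product (1.4) can be simulated by one multiplication by $W^T$ or $W$. Since $2k\ge\min\{n,m^2-m\}$, (5.2) gives $Q\ge(\min\{n,m^2-m\}-8)/12$. □

**COROLLARY 5.3.** *Fix $\nu\ge7$ and let $\epsilon:=1/(400m^\nu)$. The least number of products with which a randomized algorithm can solve every problem (1.1) satisfying (1.2) to accuracy $\epsilon$, with probability at least $2/3$, is*

$$\Omega(\min\{m+n,m^2\})\quad\text{and}\quad O(\min\{m+n,m^2\}\log^2m)$$

*as $m\to\infty$, uniformly in $n$.*

*Proof.* The lower bound is Theorem 5.2. For $n\le m^2$, the upper bound is Theorem 4.2 with $\delta=1/3$. For $n>m^2$, the $O(m^2)$ products $ce_i$ and $A((e_i+e_j)(e_i+e_j)^T)$, $i\le j$, determine all the data, after which no further products are needed. □
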